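# A regret dichotomy for combinatorial multi-armed bandits with constrained oracles

Claude

*Autonomous unpublished manuscript*

## Abstract

A combinatorial multi-armed bandit (CMAB) algorithm computes its decisions by passing optimistic weight estimates to an offline oracle. Many oracles, however, are correct only on weights that obey some constraint, such as the probability constraint or the triangle inequality. Optimistic estimates may violate the constraint even when the true weights satisfy it. Gullo, Mandaglio and Tagarelli met this obstacle in correlation clustering and left the regret of their remedies open. In this work we determine when the obstacle can be removed. We prove (1) a dichotomy for every polytope imposed on disjoint groups of arms: the best oracle-efficient regret over $T$ rounds has exponent either $1/2$ or $2/3$, and it is $2/3$ exactly when the polytope contains a disguised triangle inequality; (2) a dichotomy for overlapping constraints that include comparisons, where the exponent is $1/2$ exactly for constraints closed under coordinatewise minimum; (3) that the exponent for metric oracles is $2/3$; (4) that in correlation clustering every edge-wise constraint admits square-root and logarithmic regret bounds; and (5) that, unless NP = RP, exponent $2/3$ is optimal in polynomial time on a class of metric correlation-clustering instances that can be solved exactly offline.

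**Keywords** Combinatorial multi-armed bandit · Correlation clustering · Regret analysis · Approximation oracle · Probability constraint · Triangle inequality · Dichotomy theorem

## 1 Introduction

In the *CMAB* framework, a learner repeatedly selects a solution of a combinatorial problem with unknown weights, and observes samples of the weights that the solution uses. The main attraction of the framework is its modularity. An offline approximation algorithm, run on optimistic confidence bounds, becomes a learner with the same approximation factor and low regret (Chen et al. 2016; Wang and Chen 2017). This reduction assumes that the offline algorithm is correct on all weights.

**Oracles with constrained inputs.** Gullo et al. (2023) brought CMAB to correlation clustering and found that the assumption fails for the oracle they most wanted to use. The guarantee of Pivot (Ailon et al. 2008) requires the two weights of each edge to sum to one, and lower confidence bounds do not preserve this sum. They proposed two heuristic repairs, and asked for regret guarantees for these or similar methods.

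The same difficulty arises for the traveling salesman problem, $k$-median and facility location, whose constant-factor algorithms need a metric. One can always explore first and then call the oracle on a feasible estimate, at a regret of about $T^{2/3}$. We ask *which constraints on the oracle allow the usual $\sqrt T$ regret*.

**Contributions.** Our results are as follows.

- We classify all polytopes $B$ imposed on disjoint groups of arms (Theorem 1). The regret exponent is $2/3$ if $B$ has a *fork*, that is, a certain configuration of valid inequalities $f\ge0$, $g\ge0$, $f+g\ge h$. Otherwise it is $1/2$.
- We give one algorithm for all fork-free polytopes (Sect. 4.2). A feasible optimistic vector need not exist. The algorithm instead builds a short list of feasible vectors such that every solution is evaluated almost optimistically by one of them.
- For correlation clustering, we give a rule that respects any edge-wise constraint, calls the oracle once per round, and retains the usual regret bounds (Sect. 4.1). This answers the question of Gullo et al. with a rule different from their two heuristics.
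- We classify overlapping linear constraints, provided that comparisons between weights are among them (Sect. 5.2).
- We show that metric oracles force exponent $2/3$. In correlation clustering this loss occurs for *all* polynomial-time learners, unless NP = RP (Sect. 5.3).

Section 2 reviews earlier work, Section 3 gives the model and the main theorem, and Section 6 concludes. Complete proofs are in the Appendix.

## 2 Background and related work

### 2.1 Correlation clustering

**Problem 1** (Min-CC) Each edge $e$ of a graph $(V,E)$ has weights $w_e^+,w_e^-\in[0,1]$. Find a clustering of $V$ of minimum cost, where $e$ costs $w_e^-$ if its endpoints share a cluster and $w_e^+$ otherwise.

General weights admit an $O(\log|V|)$-approximation (Demaine et al. 2006). On complete graphs with the *probability constraint* $w_e^++w_e^-=1$, Pivot has expected factor 5, or 2 if the negative weights also obey the triangle inequality (Ailon et al. 2008). Puleo and Milenkovic (2015) obtain constant factors under looser edge-wise constraints.

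In the CMAB version of Gullo et al. (2023), the weights are random, and a clustering reveals a sample of each weight that it pays. Their CC-CLCB algorithm has logarithmic gap-dependent regret when the oracle accepts all weights. Kuroki et al. (2024) combine Pivot with noisy similarity queries, but they minimize the number of samples rather than the regret.

### 2.2 Combinatorial multi-armed bandit

The regret analyses of Chen et al. (2016), Kveton et al. (2015), Wang and Chen (2017) and Kim et al. (2025) use unconstrained oracles. Structured bandits (Van Parys and Golrezaei 2020) treat a constraint on the means as useful side information. Here the constraint also limits what the learner can compute.

The closest earlier work is that of Kakade et al. (2009), whose oracle need only work on a convex set of weights. Given an exploration basis, they obtain $T^{2/3}$ regret from total-cost feedback, even against an adversary. By hiding a solution from the oracle, they also show that such a basis is necessary. Garber (2017) and Hazan et al. (2018) reduce the number of oracle calls, and Quinn and Aggarwal (2026) obtain the same rate for many nonlinear rewards. To our knowledge, it was not known which constraints allow a better rate under per-arm feedback, or whether any constraint prevents it.

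Brukhim et al. (2025) and Kosoy and Pathak (2026) show, in other models, that bandit learning can be hard when planning is easy. In our Theorem 7 learning remains possible in polynomial time, and hardness determines its exact exponent.

**Borrowed ideas.** Sets closed under minimum were studied by Cottle and Veinott (1972). They also form a tractable class in constraint satisfaction (Schaefer 1978; Jeavons and Cooper 1995). Replacing a confidence region by a few amplified points is due to Dani et al. (2008). Our lower bounds combine the hidden solution of Kakade et al. with the hidden-term construction of Angluin (1988) and the costly revealing action of partial monitoring. The exponents $1/2$ and $2/3$ also occur in partial monitoring (Bartók et al. 2014), for statistical reasons. In our setting $\sqrt T$ regret is always statistically attainable.

## 3 Problem definition

There are $m$ *base arms*. The outcome vectors $X_1,\dots,X_T\in[0,1]^m$ are independent and identically distributed, with unknown mean $\mu$. A known closed set $P\subseteq[0,1]^m$, the *promise*, contains $\mu$.

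Following the linear model of Gai et al. (2012), with a fixed cost added, a *superarm* is a function
$$x(w)=x_0+\sum_{i=1}^m x_iw_i,\qquad x_0\in[0,m],\quad x_i\in[0,1].$$
Playing $x$ in round $t$ costs $x(X_t)\le 2m$ and reveals $X_{t,i}$ whenever $x_i>0$. An instance has a finite family $\mathcal A$ of superarms, and $\mathrm{OPT}(w)=\min_{x\in\mathcal A}x(w)$.

**Definition 1** (*Constrained oracle*) Fix $\alpha\ge1$. An *$\alpha$-oracle on $P$* answers each query $w\in P$ with a possibly random $x^w\in\mathcal A$ such that $\mathbb E[x^w(w)]\le\alpha\,\mathrm{OPT}(w)$. On other queries it may return any superarm of $\mathcal A$.

The learner receives $P$, $\alpha$, $T$, the oracle, and a list of at most $m$ superarms that together reveal all base arms. It may play any superarm that is listed or has been returned by the oracle. Theorem 7 dispenses with this restriction. In Min-CC, $m=2|E|$, and the list consists of the all-singletons and the one-cluster clusterings.

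**Definition 2** (*Regret*) A learner that plays $x^1,\dots,x^T$ has regret
$$\mathrm{Reg}(T)=\mathbb E\Big[\sum_{t=1}^T x^t(\mu)\Big]-\alpha T\,\mathrm{OPT}(\mu).$$

**Problem 2** Given a family of promises, determine its *regret exponent*. This is the infimum of all $s$ such that some learner with $\mathrm{poly}(m,T)$ oracle calls has $\mathrm{Reg}(T)\le\mathrm{poly}(m)\,T^s$ on every instance whose promise is in the family.

We first consider promises $B^n$, where $B\subseteq[0,1]^k$ is a fixed polytope and $m=kn$. Thus the arms form $n$ blocks, each with its mean in $B$. The probability constraint is an example with $k=2$.

**Definition 3** (*Fork*) A *fork* of $B$ consists of points $u,p,q\in B$, a set $U\subseteq\{i:0<u_i<1\}$, and affine functions $f,g,h$ that vanish at $u$, such that:

1. $f\ge0$, $g\ge0$ and $f+g\ge h$ on $B$;
2. on the coordinates in $U$, the coefficients of $f$ and $g$ are nonnegative and those of $h$ are zero;
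3. $p$ and $q$ agree outside $U$, and $f(p)=g(q)=0<h(p)$.

Intuitively, the arms outside $U$ show that either $f$ or $g$ can vanish, but not both. Only the arms in $U$ show which one does.

For example, let $B=\{w\in[0,1]^3: w_1,w_2\ge\frac14,\ w_1+w_2\ge w_3\}$. It has a fork with $U=\{1,2\}$, $u=(\frac14,\frac14,\frac12)$, $p=(\frac14,\frac12,\frac34)$, $q=(\frac12,\frac14,\frac34)$ and $(f,g,h)=w-u$.

**Theorem 1** (Dichotomy) *Let $B\subseteq[0,1]^k$ be a polytope with more than one point, and let $\alpha\ge1$. The regret exponent of $\{B^n\}_{n\ge1}$ is $2/3$ if $B$ has a fork, and $1/2$ otherwise.*

*Proof* The upper bounds are Theorems 2(a) and 3. If $B$ has a fork, apply Theorem 4 with $T=n^a$ for an arbitrarily large constant $a$; polynomially many calls are then within its budget for large $n$. The lower bound $1/2$ is the standard two-point bound (Lattimore and Szepesvári 2020), with one variable arm competing against a constant cost. It extends to $\alpha>1$ as in the proof of Theorem 4. □

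For rational $B$ the criterion is decidable, since it is a first-order sentence over the reals. The following cases are immediate (Appendix A.1).

**Proposition 1** *A polytope $B\subseteq[0,1]^k$ has no fork if (a) it is min-closed, i.e., it contains the coordinatewise minimum $p\wedge q$ of any two of its points; or (b) $k\le2$; or (c) it is cut out of the cube by linear equations and at most one linear inequality.*

## 4 Algorithms

Let $L=\lceil\ln(4mT^2)\rceil$. At the start of a round, $N_i$ is the number of samples of arm $i$ and $\hat\mu_i$ is their average (zero if $N_i=0$). We write
$$\mathrm{box}(z,\rho)=\{w:|w_i-z_i|\le\rho_i\text{ for all }i\}.$$
If an algorithm must choose from an empty set, it plays a listed superarm instead.

### 4.1 At most one oracle call per round

Put $r_i=\sqrt{L/\max\{N_i,1\}}$ and $Q=P\cap\mathrm{box}(\hat\mu,r)$. Consider three rules.

- *Any promise.* Play each listed superarm $\lceil T^{2/3}\rceil$ times. Query any $w\in Q$, and play the answer from then on.
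- *Min-closed promise.* In each round, query the least element of $Q$ and play the answer.
- *Min-CC with an edge-wise promise.* Here $P=\prod_eB_e$ for arbitrary closed sets $B_e\subseteq[0,1]^2$. In each round, query a point of $Q$ that minimizes, on every edge, the weight observed less often. Play the answer.

**Theorem 2** *(a) The first rule has regret $O(\alpha m^2T^{2/3}\sqrt L)$.*

*(b) The other two rules have regret $O(\alpha m\sqrt{LT})$. If the oracle meets its factor on every call, they also have regret $O(\alpha^2m^2L/\Delta)$, where $\Delta\in(0,1]$ is any lower bound on the positive values of $x(\mu)-\alpha\,\mathrm{OPT}(\mu)$ over $x\in\mathcal A$.*

*Proof (sketch)* The least element of $Q$ lies below $\mu$. In Min-CC, one weight of each edge is observed in at least half of the rounds, so optimism is needed only for the other. The full proof is in Appendix A.2. □

In particular, on complete graphs with the probability constraint, Pivot yields regret $O(|E|\sqrt{LT})$ at its offline factor.

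### 4.2 Fork-free promises

**Optimistic covers.** In general, no point of $P$ lies below all plausible means. We therefore query several points, which may lie well outside the confidence box. Let $\omega(t)=\min\{t,1-t\}$.

**Definition 4** (*Regular pair*) A pair $(z,\rho)$ is *$(K,\varepsilon)$-regular* if $0<\varepsilon\le1/K$ and, for every $i$, either $\rho_i=\varepsilon$ or $\varepsilon<\rho_i<\omega(z_i)/K$.

Thus each coordinate is either known to within $\varepsilon$, or is far from 0 and 1 compared with its uncertainty. The next lemma is the main technical step.

**Lemma 1** (Cover) *Let $B$ have no fork. There is $K=n^{O(1)}$, $K\ge1$, such that the following holds for every $(K,\varepsilon)$-regular $(z,\rho)$ with $z\in B^n$. Some set $W\subseteq B^n\cap\mathrm{box}(z,K\rho)$ of $O(n)$ points satisfies*
$$\min_{w\in W}x(w)\le x(\mu)+Km\varepsilon \tag{1}$$
*for all superarms $x$ and all $\mu\in B^n\cap\mathrm{box}(z,\rho)$. The implied constants depend only on $B$. For rational data, $W$ is computable in polynomial time.*

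*Proof (sketch)* In each block we find an anchor point that is close to all relevant faces, at all scales of $\rho$ simultaneously. The absence of forks lets us pass from one scale to the next. The remaining error is offset by moving one block at a time by an amplified amount. The full proof is in Appendix A.3. □

**Algorithm 1** Cover-CLCB

**Input:** a fork-free polytope $B$; integers $n,T$; the list; an $\alpha$-oracle on $B^n$
**Output:** a superarm for each round

1. Take $K$ from Lemma 1 and set $\varepsilon\leftarrow\sqrt{L/T}$. If $\varepsilon>1/K$, play a listed superarm throughout.
2. Play each listed superarm $\lceil24KL/\varepsilon\rceil$ times.
3. In each remaining round:
   - set $r_i\leftarrow\min\{\sqrt{L/N_i},\ \omega(\hat\mu_i)/(7K)+\varepsilon/4\}$ and $\rho_i\leftarrow\max\{\varepsilon,2r_i\}$;
   - choose $z\in B^n\cap\mathrm{box}(\hat\mu,r)$ and compute the set $W$ of Lemma 1;
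   - query every $w\in W$, and play the answer $x^w$ with the smallest value $x^w(w)$.

**Regret analysis of Cover-CLCB.** The initial exploration lasts only about $\sqrt T$ rounds, so it cannot estimate every arm to within $\varepsilon$. It does, however, make all later pairs $(z,\rho)$ regular.

**Theorem 3** *If $B$ has no fork, Algorithm 1 makes $O(n)$ oracle calls per round and has regret $O(\alpha Km^2\sqrt{LT})=\alpha\, n^{O(1)}\sqrt{LT}$.*

*Proof (sketch)* Regularity follows from Bernstein's inequality. Inequality (1) then takes the place of optimism in the usual analysis. The full proof is in Appendix A.4. □

## 5 Lower bounds

All lower bounds use independent Bernoulli outcomes.

### 5.1 Promises with a fork

**Theorem 4** *Let $B$ have a fork. There is $c>0$ such that, for all $\alpha\ge1$, $n$ and $T$, every learner making fewer than $2^{n-1}/(n+1)$ oracle calls has regret at least $c\,m^{-1/3}T^{2/3}$ on some instance with promise $B^n$.*

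*Proof (sketch)* The best superarm chooses $f$ or $g$ in each block according to a secret string. Because $f+g\ge h$, the oracle can return a decoy unless the query almost spells out that string. Decoys reveal nothing about the string, and informative superarms have constant regret. The full proof is in Appendix A.5. □

### 5.2 Overlapping constraints

Let $\Gamma$ be a finite set of polytopes, each inside a unit cube. A *$\Gamma$-promise* is a nonempty set defined by any number of conditions $(w_{i_1},\dots,w_{i_k})\in B$ with $B\in\Gamma$. The conditions may share arms.

**Theorem 5** *Suppose $\Gamma$ contains the comparison $\{(a,b)\in[0,1]^2:a\le b\}$. The regret exponent of the $\Gamma$-promises is $1/2$ if every member of $\Gamma$ is min-closed, and $2/3$ otherwise.*

*Proof (sketch)* Min-closure is preserved by conjunction. A polytope that is not min-closed forms a fork together with comparisons. The full proof is in Appendix A.6. □

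For these families, therefore, the least-element rule of Sect. 4.1 succeeds whenever any oracle-efficient learner beats exponent $2/3$.

### 5.3 The triangle inequality

The next result concerns the full metric promise, with ordinary sets of arms as superarms.

**Theorem 6** *Let the base arms be the pairs among $4n$ points, and let $P$ consist of all vectors in $[0,1]^m$ that obey the triangle inequality. Every learner making fewer than $2^{n-1}/(n+1)$ oracle calls has regret at least $2^{-12}m^{-1/3}T^{2/3}$ on some instance with an exact oracle ($\alpha=1$). All superarms of this instance have $x_0=0$ and $x_i\in\{0,1\}$.*

*Proof (sketch)* A route through two nearby points can visit them in either order, and the two orders form a fork. The full proof is in Appendix A.7. □

Finally, we return to the model of Gullo et al. (2023). The learner may now play any clustering and use any polynomial-time method.

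**Theorem 7** *From a Boolean formula $\varphi$ one can construct in polynomial time a complete graph and an interval for each of its weights. Let $P_\varphi$ require that each weight lie in its interval and that the negative weights obey the triangle inequality. Then, with $\alpha=1$:*

1. *Given $\varphi$ and any rational $w\in P_\varphi$, Min-CC can be solved exactly in polynomial time.*
2. *Up to factors $\mathrm{poly}(|\varphi|,\log T)$, regret $T^{2/3}$ is attainable in polynomial time, and regret $\sqrt T$ is attainable with unbounded computation.*
3. *Suppose a randomized learner, given $\varphi$ and $T$, runs in time $\mathrm{poly}(|\varphi|,T)$ and has regret at most $\mathrm{poly}(|\varphi|)\,T^{2/3-\delta}$ whenever $\mu\in P_\varphi$, for some fixed $\delta>0$. Then NP = RP.*

*Proof (sketch)* The only competitive clusterings are decoys and encodings of satisfying assignments. Known weights leave just $n+1$ assignments to test. A learner with low regret finds a satisfying assignment even from simulated feedback. The full proof is in Appendix A.8. □

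## 6 Conclusion

We have determined when a constraint on the oracle's input changes the regret exponent of CMAB. For polytopes imposed on disjoint blocks, forks are the only obstruction. Edge-wise constraints in correlation clustering are harmless, whereas the triangle inequality can force exponent $2/3$.

Three questions remain. The degree of the polynomial in Theorem 3 depends on $B$, and we do not know whether it must. We have not classified curved blocks, or overlapping constraints without comparisons. Finally, our lower bounds exclude general reductions, and they leave room for $\sqrt T$ regret on particular metric problems.

## Appendix

Distances are measured in the maximum norm.

### A.1: Proof of Proposition 1

Suppose there is a fork. Since $h(q)=h(p)>0$ and $f+g\ge h$, we have $g(p)>0$ and $f(q)>0$.

At $p\wedge q$ we have $f\le f(p)=0$, $g\le g(q)=0$ and $h=h(p)>0$. Hence $p\wedge q\notin B$, which proves (a). It follows that $p$ and $q$ are incomparable, so $|U|\ge2$. As $h$ is not constant, some coordinate lies outside $U$. This proves (b).

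For (c), take a small $\eta>0$. Both points $u\pm\eta(q-p)$ lie in the cube and satisfy the equations, and one of them satisfies the inequality. But $g$ is negative at the first and $f$ is negative at the second. □

### A.2: Proof of Theorem 2

Call a round *good* if, at its start, every arm with $N_i\ge1$ satisfies
$$|\hat\mu_i-\mu_i|\le\min\Big\{\sqrt{L/N_i},\ \sqrt{2\omega(\mu_i)L/N_i}+L/N_i\Big\}. \tag{2}$$
Arm $i$ has variance at most $\omega(\mu_i)$. Apply the inequalities of Hoeffding and Bernstein, with a union bound over $i$ and $N_i\le T$. A round fails to be good with probability at most $4mTe^{-L}\le1/T$, so such rounds add at most $2m$ to the regret. In a good round, $\mu\in Q$. Let $x^*$ be optimal for $\mu$.

(a) Exploration costs at most $2m^2\lceil T^{2/3}\rceil$. If the query round is good, then $\|w-\mu\|\le2\sqrt L\,T^{-1/3}$. Each later round then has expected regret at most $2(\alpha+1)m\sqrt L\,T^{-1/3}$. The opposite event contributes at most $2m$.

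(b) In a good round $t$, the query satisfies $w_i\le\mu_i+\eta_t$ for all $i$, where $\eta_t=4\sqrt{L/t}$. For a min-closed promise, the compact set $Q$ has a least element, and this is at most $\mu$. In Min-CC, the less observed weight of each edge has $w_i\le\mu_i$. The other has $N_i\ge(t-1)/2$, so $w_i-\mu_i\le2r_i\le\eta_t$.

Hence the played superarm $x$ satisfies
$$x(\mu)-\alpha x^*(\mu)\le[x(w)-\alpha x^*(w)]+\alpha m\eta_t+2\sum_{i:x_i>0}r_i .$$
The bracket has nonpositive conditional expectation. Over those of the first $t$ rounds that reveal arm $i$, the radii $r_i$ sum to at most $3\sqrt{Lt}$. So the first $t$ rounds contribute $O(\alpha m\sqrt{Lt})$, which gives the first bound.

Now suppose the bracket is never positive. The rounds $t\le64\alpha^2m^2L/\Delta^2$ contribute $O(\alpha^2m^2L/\Delta)$. In later good rounds $\alpha m\eta_t\le\Delta/2$, so a positive regret is at most $4\sum_{i:x_i>0}r_i$. Radii below $\Delta/(8m)$ account for at most $\Delta/2$ of this bound. The regret is therefore at most 8 times the sum of the other radii. For each arm, the radii that are at least $\Delta/(8m)$ sum over time to $O(mL/\Delta)$. □

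### A.3: Proof of Lemma 1

For $U\subseteq[k]$, let $\pi_U$ delete the coordinates in $U$. A *$U$-face* is a nonempty set $\{w\in B:f(w)=0\}$, where $f$ is affine, is nonnegative on $B$, and has nonnegative coefficients on $U$. A nonempty intersection of $U$-faces is a $U$-face, as one sees by adding the functions.

**Lemma 2** (Continuation) *Let $B$ have no fork, and write $\pi=\pi_U$. Let $F_1,\dots,F_r$ be $U$-faces with intersection $G$. Suppose $u\in G$ has $0<u_i<1$ for all $i\in U$, and $y\in\bigcap_j\pi F_j$. Then $(1-\eta)\pi u+\eta y\in\pi G$ for some $\eta\in(0,1]$.*

*Proof* The case $r=1$ is trivial. For $r=2$, let $f,g$ define $F_1,F_2$, and choose $p\in F_1$, $q\in F_2$ with $\pi p=\pi q=y$. By linear-programming duality, the function
$$\psi(y')=\min\{f(w)+g(w):w\in B,\ \pi w=y'\}$$
is a maximum of finitely many affine functions on $\pi B$. One of them, $\bar h$, equals $\psi$ on an initial piece of the segment from $\pi u$ to $y$.

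Put $h=\bar h\circ\pi$. Then $h\le f+g$ on $B$ and $h(u)=0$. If $h(p)>0$, these data form a fork. So $h(p)\le0$, and $\psi$ vanishes on the initial piece, which therefore lies in $\pi G$.

For $r>2$, replace $F_1,F_2$ by their intersection and $y$ by the point just obtained. That point lies in every other $\pi F_j$ by convexity, so induction applies. □

**Lemma 3** (Anchor) *Let $B$ have no fork. There is $C\ge1$ such that, for every $(C,\varepsilon)$-regular $(z,\rho)$ with $z\in B$, some $c\in B\cap\mathrm{box}(z,C\rho)$ has the following property. For every $\tau\ge\varepsilon$, with $U(\tau)=\{i:\rho_i>\tau\}$, each $U(\tau)$-face that meets $\mathrm{box}(z,\rho)$ is within distance $C\tau$ of $c$.*

*Proof* Hoffman (1952) showed that the distance from a point to a nonempty polyhedron $\{w:Aw\le b\}$ is at most a constant, depending only on $A$, times the largest violation of its inequalities. Since $B$ has finitely many faces and coordinate projections $\pi$, there is one $H\ge1$ with these two properties.

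- **(H1)** If a point is within $\delta<1/H$ of $\pi F$ for every $F$ in a collection of faces, then $\bigcap\pi F$ contains a point within $H\delta$ of it.
- **(H2)** If $G$ is a face, $c\in G$ and $y\in\pi G$, then some $u\in G$ has $\pi u=y$ and $\|u-c\|\le H\|y-\pi c\|$.

Nonemptiness in (H1) holds because, for compact sets with empty intersection, the largest distance from a point to one of them is bounded away from zero.

Set $C=3kH^2$. Let $\tau_1>\dots>\tau_d=\varepsilon$ be the distinct values among $\rho_1,\dots,\rho_k,\varepsilon$. Then $d\le k+1$ and $\tau_1\le1/C<1/H$. Write $\pi_l=\pi_{U(\tau_l)}$. Let $\mathcal F_l$ be the collection of $U(\tau_l)$-faces meeting $\mathrm{box}(z,\rho)$, which includes $B$, and let $G_l$ be its intersection. The sets $U(\tau_l)$ grow with $l$, so $G_1\subseteq G_2\subseteq\cdots$.

For each $F\in\mathcal F_l$, the set $\pi_lF$ is within $\tau_l$ of $\pi_lz$. By (H1) there are points
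$$y^l\in\bigcap_{F\in\mathcal F_l}\pi_lF,\qquad\|y^l-\pi_lz\|\le H\tau_l .$$
We construct points $c^l\in G_l$ with
$$\pi_lc^l=y^l\quad(l\ge1),\qquad\|c^l-c^{l-1}\|\le2H^2\tau_{l-1}\quad(l\ge2). \tag{3}$$
As $\pi_1$ is the identity, take $c^1=y^1$.

Suppose $c^1,\dots,c^{l-1}$ are given. Then $\pi_lc^{l-1}$ lies in $\pi_lG_l$. It is within $H\tau_{l-1}$ of $\pi_lz$, and hence within $2H\tau_{l-1}$ of $y^l$. Let $y$ be the last point of $\pi_lG_l$ on the segment from $\pi_lc^{l-1}$ to $y^l$. By (H2), some $u\in G_l$ has $\pi_lu=y$ and $\|u-c^{l-1}\|\le2H^2\tau_{l-1}$.

Let $i\in U(\tau_l)$. Then $\rho_i=\tau_j>\varepsilon$ for some $j<l$, and $\pi_j$ retains coordinate $i$. By (3) and regularity,
$$|u_i-z_i|\le H\tau_j+2H^2(\tau_j+\dots+\tau_{l-1})\le C\rho_i<\omega(z_i).$$
Thus $0<u_i<1$. If $y\ne y^l$, Lemma 2 would give a later point of $\pi_lG_l$ on the segment. So $y=y^l$, and we set $c^l=u$.

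Finally let $c=c^d$. The same summation gives $|c_i-z_i|\le C\rho_i$ for all $i$, and $\|c-c^l\|\le C\tau_l$ for all $l$. Given $\tau\ge\varepsilon$, take the largest $\tau_l\le\tau$. Then $U(\tau)=U(\tau_l)$, and $c^l$ lies on every face in question. □

*Proof of Lemma 1.*

**Constants.** Write $B=\{w:\ell_j(w)\ge0\text{ for all }j\}$ with finitely many affine $\ell_j$. For each closed orthant of $\mathbb R^k$, consider the triples $(x,a,\theta)$ such that $\theta$ lies in that orthant and
$$x\ge0,\qquad a\ge0,\qquad x=\sum_ja_j\nabla\ell_j+\theta. \tag{4}$$
They form a polyhedral cone. Fix a finite generating set for each of these cones. Choose $M\ge1$ so that every generator satisfies $\|x-\theta\|_1\le M|\theta_i|$ whenever $\theta_i\ne0$.

Let $\Phi$ be the number of nonempty faces of $B$, take $C$ from Lemma 3, and put
$$\Lambda=n\,(C(M+1)+1),\qquad K=C\Lambda^\Phi .$$

**One block.** For now, let $z$, $\rho$ and $\mu$ refer to a single block. The set of faces meeting $\mathrm{box}(z,\Lambda^j\rho)$ is nonempty and grows with $j$. So for some $\lambda\in\{1,\Lambda,\dots,\Lambda^{\Phi-1}\}$, the same faces meet $\mathrm{box}(z,\lambda\rho)$ and $\mathrm{box}(z,\Lambda\lambda\rho)$.

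The pair $(z,\lambda\rho)$ is $(C,\lambda\varepsilon)$-regular. Let $c$ be its anchor from Lemma 3, and let $Y$ be the vertex set of $B\cap\mathrm{box}(z,\Lambda\lambda\rho)$. Then $|Y|=O(1)$, and $c$ and $Y$ lie in $\mathrm{box}(z,K\rho)$. We claim that, for all $x\in[0,1]^k$,
$$\Big(1-\frac1n\Big)\langle x,c\rangle+\frac1n\min_{v\in Y}\langle x,v\rangle\le\langle x,\mu\rangle+kK\varepsilon. \tag{5}$$

Let $v$ attain the minimum. Duality for the linear program over $B\cap\mathrm{box}(z,\Lambda\lambda\rho)$ gives $a,\theta$ satisfying (4) and complementary slackness. That is, with $f=\sum_ja_j\ell_j$ and $D=\lambda\sum_i|\theta_i|\rho_i$,
$$f(v)=0,\qquad\langle\theta,v-z\rangle=-\Lambda D .$$
By (4), $\langle x,w\rangle=b+f(w)+\langle\theta,w-z\rangle$ for all $w$, for some constant $b$. Hence
$$\langle x,v\rangle=b-\Lambda D,\qquad\langle x,\mu\rangle\ge b-D,\qquad\langle x,c\rangle\le b+f(c)+CD. \tag{6}$$

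To bound $f(c)$, write $(x,a,\theta)$ as a sum of positive multiples of generators of its cone. Let $(x',a',\theta')$ be one summand, and put $f'=\sum_ja'_j\ell_j$. This function has gradient $x'-\theta'$ and satisfies $0\le f'\le f$ on $B$. Its zero set in $B$ is thus a face containing $v$. By the choice of $\lambda$, this face meets $\mathrm{box}(z,\lambda\rho)$.

- If $\theta'=0$, all coefficients of $f'$ are nonnegative. Lemma 3 with $\tau=\lambda\varepsilon$ gives $f'(c)\le C\lambda\varepsilon\|x'\|_1$.
- Otherwise, choose $i$ with $\theta'_i\ne0$ and $\rho_i$ largest. The coefficients of $f'$ are nonnegative on all coordinates of larger radius. Lemma 3 with $\tau=\lambda\rho_i$ gives $f'(c)\le C\lambda\rho_i\|x'-\theta'\|_1\le CM\lambda\rho_i|\theta'_i|$.

The vectors $\theta'$ lie in one orthant and the vectors $x'$ are nonnegative. Summing therefore gives $f(c)\le CMD+kK\varepsilon$. By (6), the left side of (5) is at most
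$$b+C(M+1)D+kK\varepsilon-\Lambda D/n=b-D+kK\varepsilon .$$
This proves (5).

**All blocks.** Let $c^j$ and $Y^j$ be the anchor and vertex set of block $j$, and let
$$W=\{(c^1,\dots,c^{j-1},v,c^{j+1},\dots,c^n):j\in[n],\ v\in Y^j\}.$$
Given a superarm $x$, take the best $v$ for each $j$, and average $x$ over these $n$ points. The average is $x_0$ plus the sum, over the blocks, of the left side of (5). This gives (1).

The $U$-faces depend only on $B$. The rest of the construction takes a constant number of linear programs of constant dimension per block. □

### A.4: Proof of Theorem 3

If $\varepsilon>1/K$, the regret is at most $2mT\le2mK\sqrt{LT}$. Assume $\varepsilon\le1/K$. Step 2 costs $O(Km^2\sqrt{LT})$, and rounds that are not good cost at most $2m$.

Consider a good round after Step 2, and put $e_i=|\hat\mu_i-\mu_i|$. By (2), the AM–GM inequality and the fact that $\omega$ is 1-Lipschitz,
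$$e_i\le\frac{\omega(\mu_i)}{8K}+\frac{5KL}{N_i}\le\frac{\omega(\hat\mu_i)+e_i}{8K}+\frac{5KL}{N_i}.$$
Thus $e_i\le\omega(\hat\mu_i)/(7K)+6KL/N_i$. Since $6KL/N_i\le\varepsilon/4$, we get $e_i\le r_i$. Consequently $z$ exists, and $\mu\in\mathrm{box}(z,\rho)$.

Whenever $z$ exists, $(z,\rho)$ is $(K,\varepsilon)$-regular. Indeed, if $\rho_i>\varepsilon$, then $\rho_i=2r_i$ and $\varepsilon/4<r_i/2$. The definition of $r_i$ gives $\omega(\hat\mu_i)\ge3.5Kr_i$, so $\omega(z_i)\ge2.5Kr_i>K\rho_i$.

Let $x=x^w$ be the played superarm. Conditionally on the past, (1) gives
$$\mathbb E[x(w)]\le\min_{w'\in W}\mathbb E[x^{w'}(w')]\le\alpha\min_{w'\in W}x^*(w')\le\alpha\,\mathrm{OPT}(\mu)+\alpha Km\varepsilon .$$
Since $w\in\mathrm{box}(z,K\rho)$, we also have
$$x(\mu)\le x(w)+(K+1)\sum_{i:x_i>0}\rho_i .$$
Over the rounds that reveal arm $i$, the radii $\rho_i$ sum to at most $\varepsilon T+4\sqrt{LT}=5\sqrt{LT}$. Adding these contributions proves the theorem. □

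### A.5: Proof of Theorem 4

The next two lemmas serve all three lower bounds.

**Lemma 4** (Few candidates) *Suppose $f_j,g_j\ge0$ and $f_j+g_j\ge h_j$ for $j\in[n]$. For $\sigma\in\{0,1\}^n$, let*
$$S_\sigma=\sum_{j:\sigma_j=0}f_j+\sum_{j:\sigma_j=1}g_j .$$
*Define $\sigma^\circ$ by $\sigma^\circ_j=0$ if and only if $f_j\le g_j$. Call the $n+1$ strings within Hamming distance one of $\sigma^\circ$ the candidates. Every other string has $S_\sigma\ge\min_jh_j$.*

*Proof* Each position with $\sigma_j\ne\sigma^\circ_j$ contributes $\max\{f_j,g_j\}\ge h_j/2$. There are at least two such positions, and all terms are nonnegative. □

Each construction depends on a set $\Sigma\subseteq\{0,1\}^n$. It has affine functions $\beta,f_j,g_j,h_j$ of the weights, with $f_j,g_j,h_j$ satisfying the hypotheses of Lemma 4 on $P$. Its superarms are of three kinds:

- $n$ *decoys*, whose costs on $P$ are $\beta+h_j$;
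- one *key* for each $\sigma\in\Sigma$, whose cost on $P$ is $\beta+S_\sigma$;
- the remaining superarms, called *costly*.

It also has a number $\gamma\in(0,\frac12]$ and means $\mu^{\sigma,\varepsilon}\in P$, for all $\sigma\in\{0,1\}^n$ and $\varepsilon\in(0,1]$, with two properties.

- **(A1)** For fixed $\varepsilon$, the means agree outside a set of *secret* arms, which no decoy reveals. On secret arms they lie in $[\gamma,1-\gamma]$ and differ by at most $\varepsilon$.
- **(A2)** Under $\mu^{\sigma,\varepsilon}$ with $\sigma\in\Sigma$, every decoy costs at least $\gamma\varepsilon$ more than the key of $\sigma$. Every costly superarm costs at least $\gamma$ more than this key.

**Lemma 5** (Learning implies search) *Assume (A1), (A2) and $\alpha=1$. Put $\varepsilon=(mT)^{-1/3}$ and $R=\gamma^2m^{-1/3}T^{2/3}/64$. Suppose a learner has regret at most $R$ under $\mu^{\sigma,\varepsilon}$ for some $\sigma\in\Sigma$. Then, with the same input and oracle but with outcomes drawn from $\mu^{\mathbf 0,\varepsilon}$, it selects a key with probability at least $1/2$.*

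*Proof* Let $N=\lfloor\gamma/(16m\varepsilon^2)\rfloor$. Stop the learner, before giving feedback, when it first selects a key or selects a costly superarm for the $(N+1)$-st time. Let $\mathcal E$ be the event that it stops by selecting a key.

Under $\mu^{\sigma,\varepsilon}$, the regret of each round is nonnegative. Outside $\mathcal E$, (A2) shows that the total is at least $\min\{\gamma(N+1),\gamma\varepsilon T\}\ge4R$. By Markov's inequality, $\Pr(\mathcal E)\ge3/4$.

By (A1), the stopped run contains at most $Nm$ samples of secret arms, and all other samples have the same law under both means. The relative entropy between Bernoulli laws with means $a$ and $b$ is at most $(a-b)^2/(b(1-b))$. For a secret arm this is at most $2\varepsilon^2/\gamma$. By the chain rule, the two laws of the stopped run have relative entropy at most $2Nm\varepsilon^2/\gamma\le1/8$. By Pinsker's inequality, their total variation distance is at most $1/4$. □

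*Proof of Theorem 4.* First let $\alpha=1$. Scale $f,g,h$ by a common positive factor, so that all their coefficients and constant terms have absolute value at most $1/2$. For $w=(w^1,\dots,w^n)$, put
$$f_j=f(w^j),\quad g_j=g(w^j),\quad h_j=h(w^j),\quad\beta=\frac12\sum_{j=1}^n\Big(1+\sum_{i\notin U}w^j_i\Big).$$
By condition 2 of Definition 3, $\beta+h_j$ and $\beta+S_\sigma$ are valid superarms, and decoys reveal no coordinate in $U$. The only costly superarm is $m+\sum_{i=1}^mw_i$. It alone forms the list.

Block $j$ of $\mu^{\sigma,\varepsilon}$ is $u+\frac\varepsilon2(p-u)$ if $\sigma_j=0$, and $u+\frac\varepsilon2(q-u)$ otherwise. The secret arms are the coordinates in $U$ of all blocks. At this mean, $S_\sigma=0$, $h_j=\varepsilon h(p)/2$ and $\beta\le m/2$. So (A1) and (A2) hold with
$$\gamma=\tfrac12\min\Big\{h(p),\ \min_{i\in U}\omega(u_i)\Big\}.$$

On a query in $P$, the oracle compares the decoys, the costly superarm, and the keys of those candidates that belong to $\Sigma$. It returns the cheapest, breaking ties in a fixed order. By Lemma 4 it is exact. Outside $P$ it returns the costly superarm.

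Take $\Sigma=\{\sigma\}$ with $\sigma$ uniformly random, and draw outcomes from $\mu^{\mathbf0,\varepsilon}$, with $\varepsilon$ as in Lemma 5. Couple this run with the run for $\Sigma=\emptyset$. They coincide until some query has $\sigma$ as a candidate, and no key can be played before then. The second run is independent of $\sigma$, and its queries have fewer than $2^{n-1}$ candidates in total. So, for some $\sigma$, a key is selected with probability less than $1/2$. By Lemma 5, the regret under $\mu^{\sigma,\varepsilon}$ exceeds $R$.

For $\alpha>1$, add the superarm $x/\alpha$ for every $x\in\mathcal A$, and keep the same list and oracle. The optimum is divided by $\alpha$, so the oracle is an $\alpha$-oracle. The learner's view and its regret are the same as in the instance with $\alpha=1$. □

### A.6: Proof of Theorem 5

If all members of $\Gamma$ are min-closed, so is every $\Gamma$-promise. Theorem 2(b) gives exponent at most $1/2$. Theorem 1, applied to the comparison polytope, gives equality.

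Otherwise, let $B\in\Gamma$, $B\subseteq[0,1]^k$, fail to be min-closed, and put
$$B'=\{(w,l)\in B\times[0,1]^k:l\le w\}.$$
Every $(B')^n$ is a $\Gamma$-promise. By Theorems 1 and 2(a), it suffices to show that $B'$ has a fork.

Since $B$ is closed, there are $p,q$ in its relative interior with $p\wedge q\notin B$. Let $U$ consist of those $w$-coordinates that are not constant on $B$. On them, $p_i,q_i\in(0,1)$. With $I=\{i:p_i\le q_i\}$, the functions
$$\sum_{i\in I}(w_i-l_i)\qquad\text{and}\qquad\sum_{i\notin I}(w_i-l_i)$$
define two $U$-faces of $B'$, whose intersection is $\{(w,w):w\in B\}$. These faces contain $(p,p\wedge q)$ and $(q,p\wedge q)$, respectively, and both points have the same image $y$ under $\pi_U$.

Let $v$ be the last point of $B$ on the segment from $p$ to $p\wedge q$. Its coordinates in $U$ lie in $(0,1)$. If $B'$ had no fork, Lemma 2 with $u=(v,v)$ would give a later point of $B$ on that segment, a contradiction. □

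### A.7: Proof of Theorem 6

Name the points $a_j,b_j,c_j,d_j$ for $j\in[n]$. Put $\beta=\sum_jw_{a_jd_j}$, $h_j=w_{b_jc_j}$, and
$$f_j=w_{a_jb_j}+w_{b_jc_j}+w_{c_jd_j}-w_{a_jd_j},\qquad g_j=w_{a_jc_j}+w_{b_jc_j}+w_{b_jd_j}-w_{a_jd_j}.$$
The triangle inequality gives $f_j,g_j\ge0$ and $f_j+g_j\ge2h_j\ge h_j$.

Decoy $j$ consists of all pairs $a_id_i$ and the pair $b_jc_j$. The key of $\sigma$ consists, for each $j$, of the path $a_jb_jc_jd_j$ if $\sigma_j=0$, or the path $a_jc_jb_jd_j$ otherwise. The only costly superarm is the set of all pairs, and it forms the list.

To define $\mu^{\sigma,\varepsilon}$, place $a_j,b_j,c_j,d_j$ on a line at
$$0,\qquad\tfrac14-\tfrac\varepsilon8,\qquad\tfrac14+\tfrac\varepsilon8,\qquad\tfrac12,$$
exchanging $b_j$ and $c_j$ if $\sigma_j=1$. Points with different indices are at distance $1/2$. This is a metric.

The secret arms are $a_jb_j$, $a_jc_j$, $b_jd_j$ and $c_jd_j$. Their means lie in $[\frac18,\frac38]$ and vary by $\varepsilon/4$. The key of $\sigma$ costs $n/2$, a decoy costs $n/2+\varepsilon/4$, and the costly superarm costs at least $n$. So (A1) and (A2) hold with $\gamma=1/8$. The oracle and the coupling from the proof of Theorem 4 apply unchanged. □

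### A.8: Proof of Theorem 7

Let $\varphi$ have $n$ variables, and let $\Sigma$ be its set of satisfying assignments.

**A quadratic penalty.** Consider $n$ triples of bits, indexed by $(a_j,b_j,c_j)$. Build a polynomial-size circuit of AND and NOT gates that accepts exactly the following inputs.

- *Decoy $j$:* triple $j$ is $(0,1,1)$ and all other triples are $(0,0,0)$.
- *Key $\sigma\in\Sigma$:* each triple $j$ is $(1,1,0)$ if $\sigma_j=0$, and $(1,0,1)$ otherwise.

Let $Z$ index the inputs and the gates. We use the standard quadratic encoding of a circuit. An AND gate with input bits $y,y'$ and output bit $o$ has penalty $yy'-2yo-2y'o+3o$. A NOT gate has penalty $(y+o-1)^2$, and the final output has penalty $1-o$. Each penalty is a nonnegative integer that vanishes exactly when its condition holds.

Let $\Psi$ be their sum, written as a multilinear polynomial on $\{0,1\}^Z$. Its zeros correspond bijectively to the accepted inputs, by evaluation of the circuit. Let $A$ be one plus the sum of the absolute values of its nonconstant coefficients.

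**The graph.** The vertices are the elements of $Z$, a terminal $s$, and a terminal $t_v$ for each $v\in Z$. Assign an integer $J_e$ to each pair:

| Pair $e$ | $J_e$ |
|---|---|
| $uv$, with $u,v\in Z$ | the coefficient of $z_uz_v$ in $\Psi$ |
| $vs$, with $v\in Z$ | the coefficient of $z_v$ in $\Psi$, minus $A$ |
| $vt_v$ | $-A$ |
| two terminals | $A(\lvert Z\rvert+1)$ |
| any other pair | $0$ |

Let $J(\mathcal C)$ be the sum of $J_e$ over the intra-cluster pairs of a clustering $\mathcal C$. For $z\in\{0,1\}^Z$, let $\mathcal C_z$ separate all terminals, and put $v$ with $s$ if $z_v=1$ and with $t_v$ otherwise. Then
$$J(\mathcal C_z)=J_0+\Psi(z),\qquad\text{where } J_0=-\Psi(0)-A|Z|\le-A|Z| .$$

Every other clustering has $J(\mathcal C)\ge-A|Z|+1\ge J_0+1$. To see this, note that the coefficients of $\Psi$ contribute at least $-(A-1)$. If two terminals share a cluster, then
$$J(\mathcal C)\ge A(|Z|+1)-2A|Z|-(A-1).$$
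Otherwise some $v$ is with neither $s$ nor $t_v$, and
$$J(\mathcal C)\ge-A(|Z|-1)-(A-1).$$
Both right-hand sides equal $-A|Z|+1$.

We identify the decoys and keys with the clusterings $\mathcal C_z$ for which $\Psi(z)=0$. They have value $J_0$. All other clusterings are costly, and have value at least $J_0+1$.

**The promise.** Put $\gamma=1/(4\max_e|J_e|)$, so that $\gamma\le\frac14$ and $1/\gamma\le\mathrm{poly}(|\varphi|)$. Let $\nu_e=\frac14$ on the pairs $a_jb_j$ and $a_jc_j$, and $\nu_e=\frac12$ elsewhere. The intervals prescribe
$$w_e^+=\nu_e-\gamma J_e,\qquad w_e^-=\nu_e+\xi_e,$$
where $\xi_e\in[0,\gamma]$ on pairs inside a triple and $\xi_e=0$ elsewhere. All weights lie in $[0,1]$.

Put $f_j=\xi_{a_jb_j}$, $g_j=\xi_{a_jc_j}$ and $h_j=\xi_{b_jc_j}$. The triangle inequality for $w^-$ gives $f_j+g_j\ge h_j$. With the constant $\beta=\sum_ew_e^++\gamma J_0$, a clustering $\mathcal C$ costs
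$$\beta+\gamma\,(J(\mathcal C)-J_0)+\sum_{e\text{ intra-cluster}}\xi_e .$$
So decoy $j$ costs $\beta+h_j\le\beta+\gamma$, the key of $\sigma$ costs $\beta+S_\sigma$, and every costly clustering costs at least $\beta+\gamma$.

**Parts 1 and 2.** By Lemma 4, an optimum is found among the decoys and the keys of those candidates that satisfy $\varphi$. This proves part 1. With this oracle, the first rule of Sect. 4.1 runs in polynomial time, since it needs only one linear program. With unbounded computation, exhaustive search is an exact oracle on the min-closed promise $[0,1]^m$. Theorem 2 then gives part 2.

**Part 3.** Define $\mu^{\sigma,\varepsilon}$ by $h_j=\gamma\varepsilon$, together with $(f_j,g_j)=(0,\gamma\varepsilon)$ if $\sigma_j=0$ and $(f_j,g_j)=(\gamma\varepsilon,0)$ otherwise. Inside a triple, the negative weights are $\frac14$, $\frac14+\gamma\varepsilon$ and $\frac12+\gamma\varepsilon$. Every other triangle has two sides equal to $\frac12$ and a third in $[\frac14,\frac34]$. Hence $\mu^{\sigma,\varepsilon}\in P_\varphi$.

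The secret arms are $w^-_{a_jb_j}$ and $w^-_{a_jc_j}$. Every decoy separates these pairs, so it reveals only their positive weights. Thus (A1) holds, and (A2) follows from the costs above.

Suppose the learner of part 3 exists. Choose $T=\mathrm{poly}(|\varphi|)$ so large that its regret bound is at most the value $R$ of Lemma 5, and such that $mT$ is a cube. Simulate the learner on outcomes from $\mu^{\mathbf0,\varepsilon}$, where $\varepsilon=(mT)^{-1/3}$. These rational means require no knowledge of a satisfying assignment, and the outcomes can be sampled with negligible total error in polynomial time.

If $\varphi$ is satisfiable, Lemma 5 shows that the simulation selects a key with probability at least $1/3$. A key encodes a satisfying assignment, which we verify. If $\varphi$ is unsatisfiable, no key exists. Hence SAT is in RP. □
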